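\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{An optimal triad formula for linear responses\\ of random systems with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Monte-Carlo formula for linear responses which mixes the path-perturbation, divergence, and kernel-differentiation methods, as Ni's triad program asks.
It applies to discrete-time systems with additive noise of size $\sigma$, and it comes from one least-squares problem along the sample path.
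For every smooth system, hyperbolic or not, its mean-square cost is asymptotically the smallest among all pathwise formulas, when observables are resolved at any scale from $\sigma$ to nearly $\sqrt\sigma$.
We then compare with the cost $\sigma^{-2}$ of the kernel method:
(1) for every system, an impulse response costs $O(\sigma^{-2}/\log\sigma^{-1})$ on average;
(2) if the shadowing constants have a polynomial tail, we gain a power of $\sigma$;
(3) for a chaotic map with folds, the cost is $\sigma^{-3/2}$ up to a logarithm.
No pathwise formula improves the rates in (1) and (3).
Finally, a cost which stays bounded as $\sigma\to0$ forces nonzero Lyapunov exponents and a square-integrable inverse angle between the stable and unstable directions.
\end{abstract}

\noindent\textbf{MSC.} Primary 37M25, 65C05, 65D25; secondary 37D25, 60H07.

\noindent\textbf{Keywords.} Linear response, triad program, divergence-kernel method, shadowing, small noise.

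\section{Introduction}

\subsection{Main results}

This paper carries out the triad program of Ni \cite{kd,divker} for discrete-time systems with additive noise.
The program asks us to mix the three basic differentiation methods, so that derivatives remain affordable for a non-hyperbolic system with small noise.
We give one explicit mixture, prove its optimality, and find limits that no mixture can pass.

Consider the system in $\R^M$,
\[
x_{n+1}=f_n(x_n)+\gamma X_n(x_n)+\sigma b_n,\qquad 0\le n<N,\qquad x_0\sim h_0,
\]
where the $b_n$ are independent standard Gaussians.
Let $x=(x_0,\dots,x_N)$ be the path, and let $\delta=\partial_\gamma|_{\gamma=0}$.
A \emph{pathwise formula} is a random weight $w$, together with a random sequence of vectors $v=(v_0,\dots,v_N)$, such that
\begin{equation}\label{e:formula}
\delta\,\E\Psi(x)=\E\left[w\,\Psi(x)+v\cdot\nabla\Psi(x)\right]\qquad\text{for all }\Psi\in C^1_b .
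\end{equation}
Its \emph{cost} at resolution $\ell$ is
\[
\V_\ell:=\E w^2+\ell^{-2}\,\E|v|^2 .
\]
The estimator in \eqref{e:formula} has variance at most $\V_\ell\sup(\Psi^2+\ell^2|\nabla\Psi|^2)$.
The kernel method has $v=0$ and cost $\sigma^{-2}\E|X|^2$, where $X=(X_n(x_n))_{n<N}$.
Denote the tangent equation along the path by
\[
(Lv)_n:=v_{n+1}-\nabla f_n(x_n)\,v_n,\qquad 0\le n<N .
\]
Below, $K$ bounds the derivatives of the coefficients (see Section~\ref{s:not}), and $C$ depends only on $M$ and $K$.

\begin{theorem}[triad formula and its optimality]\label{t:main}
For $\ell>0$, let $\eta=\sigma/\ell$ and
\begin{equation}\label{e:triad}
v=(L^TL+\eta^2I)^{-1}L^TX,\qquad
w=\frac{b\cdot(X-Lv)}{\sigma}+\dv v+v_0\cdot\nabla\log h_0(x_0),
\end{equation}
where $\dv$ is the divergence on the path space.
Then $(w,v)$ is a pathwise formula.
Moreover, suppose that $\ell\ge\sigma$ and $\theta:=\ell^2\sigma^{-1}\sqrt{\log(N/\sigma)}\le1$, and set
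\[
Q_\ell:=\E\left[X\cdot(\sigma^2I+\ell^2LL^T)^{-1}X\right].
\]
Then \eqref{e:triad} has $\V_\ell\le(1+C\theta)Q_\ell$, and every pathwise formula has $\V_\ell\ge(1-C\theta)Q_\ell$.
\end{theorem}

Here $v$ is the path-perturbation, $\dv v$ is the divergence term, and the residual $X-Lv$ is the part handed to the kernel.
The theorem has three features:
(1) it assumes no hyperbolicity, mixing, or invertibility;
(2) it needs neither a schedule nor Lyapunov vectors;
(3) it expresses the best possible cost of the nonlinear problem by the singular values and vectors of $L$.

In the next three theorems, $\sigma$ is small and $N\le\sigma^{-K}$.
By \emph{the triad} we mean \eqref{e:triad} with $\ell^2=\sigma/\log(N/\sigma)$, so that $\theta\to0$.
We report the cost $\V:=\V_1$ for observables of ordinary smoothness.
A \emph{unit impulse} is a perturbation in which one $X_k$ is a constant coordinate vector and the others vanish.
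The \emph{shadowing constant} $\Lambda_k$ of a path is the least number such that, for every unit vector $e$, the equation $(Lv)_n=1_{n=k}\,e$ has a solution with $|v_n|\le\Lambda_ke^{-|n-k|/K}$.
It is large where hyperbolicity is poor, for example near a tangency.

\begin{theorem}[gain over the kernel method]\label{t:gain}
\leavevmode
\begin{enumerate}
\item[(a)] For every system, the cost of the triad, averaged over the $MN$ unit impulses, is at most $C\sigma^{-2}/\log\sigma^{-1}$.
\item[(b)] Let $0<\beta<2$. If $\PP(\Lambda_k>t)\le Kt^{-\beta}$ for all $k$ and $0<t\le\sigma^{-1/2}$, then the triad has
\[
\V\le C_\beta\,\sigma^{-2}(\sigma\log\sigma^{-1})^{\beta/2}\sum\nolimits_n\sup|X_n|^2 .
\]
\item[(c)] Suppose that $\max_k\Lambda_k\le K$ whenever $\sigma\max_n|b_n|\le1/K$, as for uniformly hyperbolic maps.
Then \eqref{e:triad} with $\ell^2=\sigma$ has $\V\le C$ for every unit impulse.
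\end{enumerate}
\end{theorem}

Proposition~\ref{p:layers} verifies the tail condition in (b) for random layers in any dimension.
The rate in (a) is sharp, and so is the exponent $3/2$, which (b) gives for $\beta=1$.

\begin{theorem}[sharp rates]\label{t:sharp}
Let $M=1$ and $x_0\sim N(0,1)$.
\begin{enumerate}
\item[(a)] For $N\ge C\log\sigma^{-1}$, there is a system with $K=2$ for which any pathwise formulas for the unit impulses have average cost at least $c\sigma^{-2}/\log\sigma^{-1}$.
\item[(b)] For $f_n(x)=\sin2\pi x$, the triad has $\V\le C\sigma^{-3/2}\sqrt{\log\sigma^{-1}}\sum_n\sup|X_n|^2$.
Conversely, let $X_k\ge0$ be a fixed smooth $1$-periodic function, supported in $[0.2,0.3]+\Z$ and positive at $1/4$, and let the other $X_n$ vanish.
If $k\le N-C\log\sigma^{-1}$, then every pathwise formula has $\V\ge c\sigma^{-3/2}$.
\end{enumerate}
Both lower bounds hold even if \eqref{e:formula} is required, and $v$ is charged, only at the steps after the impulse.
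\end{theorem}

The last theorem says how much hyperbolicity the program needs.
Where no Lyapunov exponent of a diffeomorphism $f$ vanishes, let $P^s,P^u$ be the Oseledets projections, and set
\[
\Gamma:=\sum_{n\ge0}\|\nabla f^nP^s\|_{HS}^2+\sum_{n\ge1}\|\nabla f^{-n}P^u\|_{HS}^2 .
\]
Note that $\Gamma\ge\sin^{-2}\angle(E^s,E^u)$.

\begin{theorem}[role of hyperbolicity]\label{t:hyp}
Let $f_n=f$ be the lift of a diffeomorphism of the torus.
Let $\sigma\to0$ and $N\to\infty$ along a sequence on which the time-averaged law of $x_n$ modulo $\Z^M$ converges to $\mu$.
\begin{enumerate}
\item[(a)] If no exponent vanishes $\mu$-a.e., then the triad has $\V=o(N\sigma^{-2})$ for every fixed periodic field $X_n\equiv X_0$ which is nonzero in $L^2(\mu)$.
\item[(b)] The unit impulses admit pathwise formulas with, on average, $\E|v|^2=O(1)$ and $\E w^2=o(\sigma^{-2})$, if and only if no exponent vanishes $\mu$-a.e.\ and $\int\Gamma\,d\mu<\infty$.
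\end{enumerate}
\end{theorem}

So no pathwise formula has bounded cost when near-tangencies are frequent enough that $\int\angle^{-2}d\mu=\infty$.
Section~\ref{s:use} states what these results leave open.

\subsection{Literature review}

The three basic methods are compared in \cite{kd}.
The path-perturbation method explodes along expanding directions, and the divergence method explodes along contracting directions.
The kernel method, also called the likelihood ratio method, ignores the dynamics, but its weight has size $1/\sigma$.

Each mixture of two methods is known.
Path-perturbation and divergence combine in Ruelle's formula \cite{Ruelle97} and its pathwise versions \cite{NiTong,CW}; these need no noise, but they need uniform hyperbolicity.
The path-kernel method \cite{dud} and the divergence-kernel method \cite{divker,divker2} need no hyperbolicity.
They damp the unwanted growth at a rate $\alpha$, at the price of a weight of size $\alpha/\sigma$.
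For a system which both expands and contracts, this is the order of the kernel method.
Ni points out this obstacle in \cite[Section 5.4]{divker} and suggests the triad as the way past it.
We know of no earlier variance bound of order $o(\sigma^{-2})$ for general systems, and of no lower bound covering all pathwise formulas.

For a general density, Parmas and Sugiyama \cite{PS} showed that estimators of the form \eqref{e:formula} correspond to vector fields; Lemma~\ref{l:general} is that observation on the path space.
The difficulty is to choose the field.
For Malliavin weights, the survey \cite{MM} lists the variance-optimal choice as an open problem, and \cite{Young,DB} optimize mixtures of two given score identities.
The infimum of $\V_\ell$ is a squared norm of Hellinger--Kantorovich type \cite{LMS}.

Our field $v$ is the least-squares shadowing direction of Wang, Hu, and Blonigan \cite{WHB}, with a Tikhonov regularization as in \cite{SP}.
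Those methods keep only $v\cdot\nabla\Psi$, so they are biased in general; the weight $w$ removes the bias.
The scale $\sqrt\sigma$ also appears in the shadowing conjecture of Hammel, Yorke, and Grebogi \cite{HYG}.

Our lower bound uses the Bochner argument behind the Brascamp--Lieb and Helffer--Sjöstrand estimates \cite{BL,HS}.
The determinant argument for Theorem~\ref{t:gain}(a) follows the proof by Craig and Simon that the density of states is log-Hölder \cite{CS}.
The square-root spikes behind Theorem~\ref{t:sharp}(b) were described, without noise, by Ruelle \cite{Ruelle09}.

\subsection{Structure of paper}

Section~\ref{s:not} fixes the notation.
Section~\ref{s:triad} derives the triad formula and an exact expression for its variance.
Section~\ref{s:opt} proves Theorem~\ref{t:main}.
Section~\ref{s:small} proves Theorems~\ref{t:gain} and \ref{t:hyp}, then discusses the computation.
Section~\ref{s:eg} treats three examples and proves Theorem~\ref{t:sharp}.

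\section{Notations and assumptions}\label{s:not}

We regard a sequence of vectors as one long vector, with product $\cdot$ and Euclidean norm $|\cdot|$.
Thus $L$ is an $MN\times M(N+1)$ matrix.
The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$.
We write
\[
A_n:=\nabla f_n(x_n),\qquad |\nabla X|^2:=\sum_n\|\nabla X_n(x_n)\|^2 .
\]
At $\gamma=0$, the noise $b_n=(x_{n+1}-f_n(x_n))/\sigma$ is a function of the path.
For a density $\rho$ on the path space, let $\dv_\rho v:=\dv v+v\cdot\nabla\log\rho$.

\begin{assumption}
We have $0<\sigma\le1/2$.
The functions $\nabla f_n$, $X_n$, and $\nabla^2\log h_0$ are smooth and bounded, with bounded derivatives.
The norms of $\nabla f_n,\nabla^2f_n,X_n,\nabla X_n,\nabla^2\log h_0$ are at most $K$.
The perturbation is normalized by
\begin{equation}\label{e:norm}
1+\E|\nabla X|^2\le K\,\E|X|^2 .
\end{equation}
\end{assumption}

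Unit impulses satisfy \eqref{e:norm}.
Taylor's formula gives $\E e^{t\cdot\nabla\log h_0(x_0)}\le e^{K|t|^2/2}$, so the initial score has bounded moments.
The letters $c,C$ denote positive constants, independent of $\sigma,\ell,N$, which may change between lines.

\section{Triad formula}\label{s:triad}

The lower bound will need a modified noise.
So, in this section, the coordinates of $b$ are independent with density proportional to $e^{-\phi}$, where $\phi$ is smooth and even and $0\le\phi''\le1$.
The Gaussian case is $\phi(t)=t^2/2$.
We apply $\phi'$ and $\phi''$ coordinatewise, and regard $\phi''(b)$ as a diagonal matrix.
Let $\rho$ be the density of the path.
The kernel weight is
\[
u:=\delta\log\rho=\sigma^{-1}\phi'(b)\cdot X,\qquad\text{and}\qquad\delta\,\E\Psi=\E[u\Psi].
\]

\subsection{General formula}

\begin{lemma}[triad formula for any field]\label{l:general}
Let $v(x)$ be a smooth bounded field on the path space, with bounded derivatives, and let $r=X-Lv$.
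Then \eqref{e:formula} holds with
\[
w:=u+\dv_\rho v=\sigma^{-1}\phi'(b)\cdot r+\dv v+v_0\cdot\nabla\log h_0(x_0).
\]
\end{lemma}

\begin{remark}
The kernel method is $v=0$.
The path method is $v_0=0$ and $Lv=X$, which gives $w=0$.
For the score, let $X_{N-1}=e$ be the only perturbation, and take $v_N=0$, $v_{N-1}=-(1-\alpha_N)A_{N-1}^{-1}e$, and $v_n=(1-\alpha_{n+1})A_n^{-1}v_{n+1}$ at earlier steps.
Then $-w=\nu_N\cdot e$, where $\nu$ is the divergence-kernel covector of \cite{divker}.
\end{remark}

\begin{proof}
Add $0=\int\dv(\Psi v\rho)\,dx=\E[v\cdot\nabla\Psi+\Psi\dv_\rho v]$ to the kernel formula.
The second expression of $w$ follows from $\nabla_vb=Lv/\sigma$.
\end{proof}

\subsection{Variance of the weight}

The field $v$ may depend on both the past and the future, so $w$ is not a martingale sum.
Still, its variance has an exact expression.

\begin{lemma}[variance identity]\label{l:var}
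For the weight in Lemma~\ref{l:general},
\[
\E w^2=\E\left[\sigma^{-2}\,r\cdot\phi''(b)r+\tr\big((\nabla v)^2\big)-\mathcal R\right],
\]
where
\[
\mathcal R:=\sigma^{-1}\sum_n\phi'(b_n)\cdot\big(\nabla^2f_n(v_n,v_n)+2\nabla X_nv_n\big)+\nabla^2\log h_0(v_0,v_0).
\]
\end{lemma}

\begin{proof}
Expand $(u+\dv_\rho v)^2$.
The noise $b_n$ is independent of $x_0,\dots,x_n$, and each of its coordinates has $\E\phi'=0$ and $\E\phi'^2=\E\phi''$.
Hence
\[
\E u^2=\sigma^{-2}\E[X\cdot\phi''(b)X].
\]
Integration by parts gives
\[
\E[u\dv_\rho v]=-\E[\nabla_vu]
=-\E\Big[\sigma^{-2}X\cdot\phi''(b)Lv+\sigma^{-1}\sum_n\phi'(b_n)\cdot\nabla X_nv_n\Big].
\]
For the last square, direct differentiation shows that
\[
\nabla_v\dv_\rho v=\dv_\rho(\nabla_vv)-\tr\big((\nabla v)^2\big)+\nabla^2\log\rho\,(v,v).
\]
Therefore
\[
\E(\dv_\rho v)^2=-\E[\nabla_v\dv_\rho v]=\E\left[\tr\big((\nabla v)^2\big)-\nabla^2\log\rho\,(v,v)\right],
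\]
and here
\[
-\nabla^2\log\rho\,(v,v)=\sigma^{-2}Lv\cdot\phi''(b)Lv-\sigma^{-1}\sum_n\phi'(b_n)\cdot\nabla^2f_n(v_n,v_n)-\nabla^2\log h_0(v_0,v_0).
\]
The three terms containing $\phi''$ add up to $\sigma^{-2}r\cdot\phi''(b)r$.
\end{proof}

If $Z$ is the largest absolute value of a coordinate of $\phi'(b)$, then
\begin{equation}\label{e:R}
|\mathcal R|\le C(1+Z)\,\sigma^{-1}\left(|v|^2+|\nabla X|^2\right).
\end{equation}

\subsection{Least-squares field}

For each path, define
\begin{equation}\label{e:q}
q:=\min_v\left(\sigma^{-2}|X-Lv|^2+\ell^{-2}|v|^2\right)=X\cdot(\sigma^2I+\ell^2LL^T)^{-1}X .
\end{equation}
Then $Q_\ell=\E q$ and $q\le\sigma^{-2}|X|^2$.
The minimizer is the field $v=GL^TX$ in \eqref{e:triad}, where $G:=(L^TL+\eta^2I)^{-1}$.
This field meets the hypotheses of Lemma~\ref{l:general}, which proves the first claim of Theorem~\ref{t:main}.

\begin{lemma}[derivative of the field]\label{l:dv}
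For the minimizer, $\nabla v=-GR+GL^TS$, where $(Rz)_N=0$ and, for $n<N$,
\[
(Rz)_n=r_n\cdot\nabla^2f_n(z_n,\cdot),\qquad (Sz)_n=\nabla X_nz_n+\nabla^2f_n(v_n,z_n).
\]
Consequently,
\[
\|\nabla v\|_{HS}^2\le C\,\ell^4\sigma^{-2}\left(q+\ell^{-2}|\nabla X|^2\right).
\]
\end{lemma}

\begin{proof}
Differentiate the normal equation $\eta^2v=L^Tr$ in a direction $z$:
\[
\eta^2\nabla_zv=-Rz+L^T(Sz-L\nabla_zv).
\]
This is the formula for $\nabla v$.
Next, $\|G\|\le\eta^{-2}$ and $\|GL^T\|\le\eta^{-1}$.
Since $R$ and $S$ are block diagonal, $\|R\|_{HS}\le C|r|$ and $\|S\|_{HS}\le C(|v|+|\nabla X|)$.
Thus
\[
\|\nabla v\|^2_{HS}\le C\eta^{-4}\left(|r|^2+\eta^2|v|^2+\eta^2|\nabla X|^2\right).
\]
Substitute $|r|^2+\eta^2|v|^2=\sigma^2q$ and $\eta=\sigma/\ell$.
\end{proof}

\section{Optimality}\label{s:opt}

This section proves the two bounds in Theorem~\ref{t:main}.
Its hypotheses give $\sigma\le\ell\le1$ and $\theta\ge c\sigma$.
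Since $\|L\|\le1+K$, it follows from \eqref{e:norm} that
\begin{equation}\label{e:Qlow}
Q_\ell\ge c\,\ell^{-2}\left(1+\E|\nabla X|^2\right).
\end{equation}
In particular, an additive error $C\sigma$ is at most $C\theta Q_\ell$, and also at most $C\theta\sqrt{Q_\ell}$.

Let $B:=10\sqrt{\log(N/\sigma)}$, and let $\Omega$ be the set of paths on which all coordinates of $b$ lie in $[-B,B]$.
Note that $e^{-B^2/2}=(\sigma/N)^{50}$.
By \eqref{e:R},
\begin{equation}\label{e:R2}
|\mathcal R|\le C\theta\,\ell^{-2}\left(|v|^2+|\nabla X|^2\right)\qquad\text{whenever }Z\le B+1 .
\end{equation}

\subsection{Upper bound}

For Gaussian noise and the least-squares field, Lemma~\ref{l:var} gives
\[
\V_\ell\le Q_\ell+\E\|\nabla v\|_{HS}^2+\E|\mathcal R| .
\]
By Lemma~\ref{l:dv} and \eqref{e:Qlow}, the second term is at most $C\theta^2Q_\ell$.
Since $\ell^{-2}|v|^2\le q$, \eqref{e:R2} and \eqref{e:Qlow} give $\E[|\mathcal R|1_\Omega]\le C\theta Q_\ell$.
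Outside $\Omega$ we use $|v|^2+|\nabla X|^2\le CN\sigma^{-2}$, so
\[
\E[|\mathcal R|1_{\Omega^c}]\le CN\sigma^{-3}\,\E[(1+Z)1_{\Omega^c}]\le CN^2\sigma^{-3}e^{-B^2/2}\le C\sigma .
\]
Hence $\V_\ell\le(1+C\theta)Q_\ell$. \qed

\subsection{Lower bound}

The term $\tr((\nabla v)^2)$ can be negative for a general field.
But the best field is a gradient, and for a gradient this term is a sum of squares.
To use \eqref{e:R2} on every path, we first soften the tails of the noise.
We may assume that $\theta$ is below a small constant, since otherwise the bound is trivial.

\emph{Step 1: a softer noise.}
Choose $\phi$ as in Section~\ref{s:triad}, with $\phi(t)=t^2/2$ for $|t|\le B$ and $\phi''(t)=0$ for $|t|\ge B+1$.
Then $|\phi'|\le B+1$, $\phi(t)\le t^2/2$, and $\int_{|t|>B}e^{-\phi}\le2e^{-B^2/2}/B$.
Mark the corresponding objects by a tilde.
With $\epsilon=C(\sigma/N)^{49}$, we have
\begin{equation}\label{e:compare}
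\PP(\Omega^c)+\tilde\PP(\Omega^c)\le\epsilon,\qquad
\rho\le(1+\epsilon)\tilde\rho,\qquad
\rho\ge\tilde\rho\ \text{ and }\ u=\tilde u\ \text{ on }\Omega .
\end{equation}
Both $\E u^4$ and $\tilde\E\tilde u^4$ are at most $C(N/\sigma)^4$.
Splitting into $\Omega$ and $\Omega^c$, we get
\begin{equation}\label{e:ucompare}
\tilde\E\left(u\rho/\tilde\rho-\tilde u\right)^2\le C(N/\sigma)^2\sqrt\epsilon\le C\sigma^2 .
\end{equation}

\emph{Step 2: the hardest observable.}
For a smooth positive density on Euclidean space, the nonnegative operator $\mathcal A=-\dv_{\tilde\rho}\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(\tilde\rho)$ \cite[Section 3.2]{BGL}.
So there are $\Psi_j\in C_c^\infty$ with $(1+\ell^2\mathcal A)\Psi_j\to\tilde u$ in $L^2(\tilde\rho)$.
They converge in the graph norm of $\mathcal A$, hence
\begin{equation}\label{e:tQ}
\tilde Q:=\lim_j\tilde\E\left[\Psi_j^2+\ell^2|\nabla\Psi_j|^2\right]=\lim_j\tilde\E[\tilde u\Psi_j].
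\end{equation}

Apply Lemma~\ref{l:var} to the field $v^j=\ell^2\nabla\Psi_j$.
Its weight is $w^j=\tilde u-\ell^2\mathcal A\Psi_j$, so $w^j-\Psi_j\to0$ and
\[
\tilde\E\left[(w^j)^2+\ell^{-2}|v^j|^2\right]\to\tilde Q .
\]
The matrix $\nabla v^j$ is symmetric, so we may drop the trace term.
With \eqref{e:R2} and $r^j=X-Lv^j$, the left side is at least
\[
\tilde\E\left[\sigma^{-2}r^j\cdot\phi''(b)r^j+(1-C\theta)\ell^{-2}|v^j|^2\right]-C\theta\,\ell^{-2}\,\tilde\E|\nabla X|^2 .
\]
The bracket is nonnegative, and on $\Omega$ it is at least $(1-C\theta)q$ by \eqref{e:q}.
By \eqref{e:compare},
\[
\tilde\E[q1_\Omega]\ge Q_\ell-C\sigma,\qquad\tilde\E|\nabla X|^2\le\E|\nabla X|^2+C .
\]
Together with \eqref{e:Qlow}, this proves $\tilde Q\ge(1-C\theta)Q_\ell$.

\emph{Step 3: testing an arbitrary formula.}
Let $(w,v)$ be any pathwise formula for the Gaussian system; it need not be smooth.
By Cauchy--Schwarz and \eqref{e:compare},
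\[
\E[u\Psi_j]=\E[w\Psi_j+v\cdot\nabla\Psi_j]\le\sqrt{(1+\epsilon)\V_\ell}\,\Big(\tilde\E\left[\Psi_j^2+\ell^2|\nabla\Psi_j|^2\right]\Big)^{1/2}.
\]
By \eqref{e:ucompare}, the left side is at least $\tilde\E[\tilde u\Psi_j]-C\sigma(\tilde\E\Psi_j^2)^{1/2}$.
Letting $j\to\infty$ and using \eqref{e:tQ}, we get $\sqrt{(1+\epsilon)\V_\ell}\ge\tilde Q^{1/2}-C\sigma$.
Hence $\V_\ell\ge(1-C\theta)Q_\ell$, and Theorem~\ref{t:main} is proved. \qed

\section{Small-noise results}\label{s:small}

For the triad, $\eta^2=\sigma\log(N/\sigma)$ is comparable to $\sigma\log\sigma^{-1}$.
Theorem~\ref{t:main} gives
\begin{equation}\label{e:reduce}
\V\le\V_\ell\le2\sigma^{-2}\,\E\min_v\left(|X-Lv|^2+\eta^2|v|^2\right).
\end{equation}
So an upper bound now needs only a trial sequence $v$ on each path.
The trial sequence may depend on the path discontinuously, and we never have to estimate its divergence.

\subsection{Gain over the kernel method}

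\begin{proof}[Proof of Theorem~\ref{t:gain}(a)]
Let $s_1,\dots,s_{MN}$ be the singular values of $L$.
Summed over the unit impulses, the minimum in \eqref{e:reduce} equals $\sum_j\eta^2/(s_j^2+\eta^2)$.
The columns of $L$ belonging to $v_1,\dots,v_N$ form a triangular matrix with unit diagonal.
Hence $\prod_js_j\ge1$ by the Cauchy--Binet formula.

Since $s_j\le1+K$, at most $2MN\log(1+K)/\log\eta^{-1}$ of the $s_j$ are below $\sqrt\eta$.
Each of these contributes at most $1$ to the sum, and each of the others contributes at most $\eta$.
So the sum is at most $CMN/\log\sigma^{-1}$ on every path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gain}(b)]
For each $k$ with $\Lambda_k\le1/\eta$, solve $(Lv^k)_n=1_{n=k}X_k$ with $|v^k_n|\le\Lambda_k|X_k|e^{-|n-k|/K}$.
Let $v$ be the sum of these solutions.
The residual is $X_k$ at the remaining steps, and zero elsewhere.
By Young's convolution inequality,
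\begin{equation}\label{e:young}
|X-Lv|^2+\eta^2|v|^2\le C\sum_k|X_k|^2\min(1,\eta^2\Lambda_k^2).
\end{equation}
Finally, $\E\min(1,\eta^2\Lambda_k^2)=2\eta^2\int_0^{1/\eta}t\,\PP(\Lambda_k>t)\,dt\le C_\beta\eta^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gain}(c)]
Here $\eta^2=\sigma$, and we bound \eqref{e:triad} directly.
On the event in the hypothesis, the preceding construction solves $Lv=y$ with $|v|\le C|y|$ for every $y$.
Hence $LL^T\ge cI$.

The matrix $H=LL^T+\eta^2I$ is then block tridiagonal, with spectrum in an interval $[c,C_1]$.
The series $H^{-1}=C_1^{-1}\sum_j(I-H/C_1)^j$ shows that the blocks of $H^{-1}$ decay exponentially away from the diagonal.
For an impulse at step $k$, the sequence $y=H^{-1}X$ thus has $|y_n|\le Ce^{-c|n-k|}$.

Now $v=L^Ty$, $r=\eta^2y$, and $\|GL^T\|=\|L^TH^{-1}\|\le C$.
Lemma~\ref{l:dv} gives $|\dv v|\le C\sum_n(|y_n|+|v_n|)\le C$, so
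\[
|v|+|w|\le C\Big(1+|\nabla\log h_0(x_0)|+\sum_n|b_n|e^{-c|n-k|}\Big).
\]
This has a bounded second moment.
The complementary event has probability at most $CNe^{-c/\sigma^2}$.
Its contribution is negligible, since the fourth moments of $v$ and $w$ are bounded by a power of $N/\sigma$.
\end{proof}

\subsection{Role of hyperbolicity}

In Theorem~\ref{t:hyp} the noise tends to zero, so $\mu$ is $f$-invariant.
Moreover, for each fixed $m$, the law of $(x_{k-m},\dots,x_{k+m})$ on the torus, averaged over $k$, converges to that of a true orbit segment under $\mu$.

\begin{proof}[Proof of Theorem~\ref{t:hyp}(a)]
Consider the bounded operator $V\mapsto V\circ f-\nabla f\,V$ on $L^2(\mu;\R^M)$.
A field $y$ orthogonal to its range satisfies $y\circ f^{-1}=\nabla f^Ty$, so it is carried to itself by the dual cocycle.
Where $y\ne0$, Poincaré recurrence shows that this covector has exponent zero.
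Hence $y=0$, and the range is dense.

Given $\varepsilon>0$, choose a continuous $V$ whose image is within $\varepsilon$ of $X_0$.
With $v_n=V(x_n)$ in \eqref{e:reduce}, we get $\limsup\sigma^2\V/N\le2\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hyp}(b)]
Fix $\eta\in(0,1]$ and take $\ell=\sigma/\eta$, so that $\theta\to0$.
For an impulse $e$ at step $k$,
\begin{equation}\label{e:dual}
\ell^2q=\min_v\left(\eta^{-2}|X-Lv|^2+|v|^2\right)=\max_y\left(2e\cdot y_k-|L^Ty|^2-\eta^2|y|^2\right).
\end{equation}
Restricting $v$ or $y$ to a window around $k$ gives an upper or a lower bound.
Each is a bounded continuous function of finitely many $x_n$.
So we can first pass to $\mu$, and then enlarge the window by monotone convergence.

\emph{Sufficiency.}
On a true orbit, split $e=P^se+P^ue$.
Carry the first part forward and the negative of the second part backward.
This gives a square-summable solution of $Lv=X$, and the sum of its squared norms over the coordinate vectors is $\Gamma$.
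So the average of $\ell^2Q_\ell$ has upper limit at most $\int\Gamma\,d\mu$.
By Theorem~\ref{t:main}, the same holds for
\[
\ell^2\V_\ell=\eta^{-2}\sigma^2\E w^2+\E|v|^2 .
\]
Now let $\eta\to0$ slowly enough.

\emph{Necessity.}
Suppose that such formulas exist, with average $\E|v|^2\le C_0$.
By the lower bound in Theorem~\ref{t:main}, the average of $\ell^2Q_\ell$ has upper limit at most $C_0$, for every $\eta$.
Use the maximum in \eqref{e:dual}, pass to $\mu$, enlarge the window, and let $\eta\to0$.
This gives $\sum_e\int p_e\,d\mu\le MC_0$, where
\[
p_e:=\sup_y\left(2e\cdot y_0-|L^Ty|^2\right),
\]
and $y$ ranges over finitely supported sequences on the two-sided orbit.
Thus $|e\cdot y_0|\le\sqrt{p_e}\,|L^Ty|$.
By the Riesz theorem, there is $v$ with $(Lv)_n=1_{n=0}\,e$ and $|v|^2\le p_e$.

Let $E^+$ and $E^-$ be the measurable invariant bundles of vectors whose forward, respectively backward, orbits are square-summable.
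We have just shown that $E^++E^-=\R^M$ a.e.
In the Oseledets splitting $E^s\oplus E^c\oplus E^u$, we have $E^+=E^s\oplus F$, where $F=E^+\cap E^c$.

Where $F\ne0$, the Birkhoff sums $S_n=-\log|\det(\nabla f^n|_F)|$ satisfy $S_n\to\infty$ and $S_n/n\to0$.
Kesten's theorem \cite{Kesten} states that sums of a stationary sequence have $\liminf S_n/n>0$ a.e.\ on $\{S_n\to\infty\}$.
Hence $F=0$ a.e.

So $E^+=E^s$, and likewise $E^-=E^u$.
Therefore $E^c=0$, the solution $v$ is the one used for sufficiency, and $\int\Gamma\,d\mu\le MC_0$.
\end{proof}

\subsection{How to use, and shortcomings}\label{s:use}

To evaluate \eqref{e:triad}, simulate a path and factor the block tridiagonal matrix $L^TL+\eta^2I$.
Block elimination gives $v$, $r$, and the three central block diagonals of $G$.
By Lemma~\ref{l:dv},
\[
\dv v=\sum_{n<N}\tr\left((GL^T)_{nn}S_{nn}-G_{nn}R_{nn}\right).
\]
Given the derivatives of the coefficients, the work is $O(NM^3)$ per path, independently of $\sigma$.

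Three limitations remain.
First, optimality for every system is proved only for $\ell$ up to nearly $\sqrt\sigma$.
For $\ell=1$, the general lower bound is the weaker $\V_1\ge(1-C\theta)\ell^2Q_\ell$, with any $\ell$ allowed by Theorem~\ref{t:main}.
Theorem~\ref{t:sharp} closes this gap, up to a logarithm, in its two examples.
On other systems a smaller $\eta$ may do better; it can be tuned freely, since the formula is unbiased for every $\eta$.

Second, our cost charges $v$ at all steps.
If we observe only the steps after a perturbation, then a large $v$ in the past is harmless.
For example, the pure divergence method is cheap for a volume-preserving map with the uniform law.
Theorem~\ref{t:hyp}(b) does not exclude such formulas, whereas Theorem~\ref{t:sharp} does cover them.

Third, we have not treated multiplicative noise or the continuous-time limit.
The tail condition in Theorem~\ref{t:gain}(b) also remains unverified for models such as Lorenz 96.

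\section{Examples}\label{s:eg}

Both lower bounds in Theorem~\ref{t:sharp} come from Cauchy--Schwarz in \eqref{e:formula}:
\begin{equation}\label{e:CS}
\V\ge\frac{(\delta\,\E\Psi)^2}{\E[\Psi^2+|\nabla\Psi|^2]} .
\end{equation}
We apply it to observables which depend only on the steps after the impulse.

\subsection{Linear maps with resets}

\begin{proof}[Proof of Theorem~\ref{t:sharp}(a)]
Choose $m$ with $1\le2^m\sigma<2$.
Let $f_n=0$ when $m+1$ divides $n$, and let $f_n(x)=2x$ otherwise.
After an impulse at a step $k$ divisible by $m+1$, the state $x_{k+1+m}$ is Gaussian, with mean $2^m\gamma$ and variance less than $6$.
For $\Psi=\sin x_{k+1+m}$, we get $\delta\,\E\Psi\ge e^{-3}/\sigma$ and $\Psi^2+|\nabla\Psi|^2=1$.
So $\V\ge e^{-6}\sigma^{-2}$ for $\lfloor N/(m+1)\rfloor$ of the $N$ impulses.
\end{proof}

\subsection{A chaotic map with folds}

Let $f(x)=\sin2\pi x$.
We work on the circle $\R/\Z$, where $d(x)$ is the distance to $0$ and $h_n$ is the density of $x_n$.
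Both critical points $\pm1/4$ map to the repelling fixed point $0$.
We have
\begin{equation}\label{e:orb}
d(f)\le\frac{f'^2}{4\pi^2},\qquad d(f(x))\le\frac1\pi f'(x)^2\,d(x).
\end{equation}
The first inequality follows from $d(f)\le1-|f|\le1-f^2$.
It implies the second when $d(x)\ge1/8$.
When $d(x)\le1/8$, use instead $f'^2\ge2\pi^2$ and $d(f(x))\le2\pi d(x)$.

Let $U=[-1/20,1/20]$.
Then $f'\ge4$ on $U$, and $f(U)\subset[-0.31,0.31]$.

\begin{lemma}[density bounds]\label{l:dens}
For small $\sigma$ and all $n$:
(i) $h_n\le C$ outside $U$;
(ii) $\PP(d(x_n)\le t)\le C\sqrt t$ for all $t>0$;
(iii) $h_n\ge c$.
\end{lemma}

\begin{proof}
(i) We prove a Lasota--Yorke inequality by a one-step divergence-kernel splitting.
Let
\[
\omega=(d+\sigma)^{3/4},\qquad J_n=\int\omega|h_n'|,\qquad H_n=\sup_{U^c}h_n .
\]
Then $H_n\le C(1+J_n)$.
By duality, $J_{n+1}$ is the supremum of $\int\bar g'(f)h_n$ over smooth $g$ with $|g|\le\omega$, where $\bar g(y)=\E g(y+\sigma b_0)$.
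By Jensen's inequality, $|\bar g|\le(d+2\sigma)^{3/4}$.

Let $a=\sigma^{0.45}$.
Let $\chi$ be a cutoff which equals $1$ within distance $a$ of the critical points and $0$ beyond distance $2a$, with $|\chi'|\le C/a$.
On its support $d(f)\le Ca^2$, and differentiating the kernel gives $|\bar g'(f)|\le Ca^{3/2}/\sigma$.
So this part of the integral is at most $Ca^{5/2}\sigma^{-1}H_n=C\sigma^{1/8}H_n$.

The remaining part equals $-\int\bar g(f)\big((1-\chi)h_n/f'\big)'$.
On the support of $1-\chi$ we have $\sigma=o(f'^2)$, so $d(f)+2\sigma\le(1+o(1))f'^2/4\pi^2$.
There,
\[
\frac{(d(f)+2\sigma)^{3/4}}{|f'|\,\omega}\le
\begin{cases}
(2\pi)^{3/4}/(\sqrt2\,\pi)<0.9,& d\le1/8,\\
(1+o(1))\,8^{3/4}/(2\pi)<0.9,& d\ge1/8 .
\end{cases}
\]
So the term containing $h_n'$ is at most $0.9J_n$.
The other terms are at most $C\int|f'|^{-1/2}h_n\le\varepsilon H_n+C_\varepsilon$, for any $\varepsilon>0$.
Hence $J_{n+1}\le0.95J_n+C$, so $J_n$ and $H_n$ are bounded.

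(ii) We may take $t\le1/20$.
Let $j<n$ be the last step with $x_j\notin U$.
Under $f$ followed by any rotation, the preimage in $U$ of a subarc of $U$ is a single arc, at least four times shorter.
So, given $b_j,\dots,b_{n-1}$, the event confines $f(x_j)$ to an arc of length $Ct4^{j-n}$.
By (i) and the nondegeneracy of the critical points, this has probability at most $C\sqrt t\,2^{j-n}$.
Sum over $j$, and add $Ct$ for the case in which no such $j$ exists.

(iii) By (ii), half of the mass lies in a fixed set $\{d\ge t_0\}$.
On this set, $h_n$ has variation at most $C$.
Divide the set into a fixed, large number of equal arcs; then $h_n\ge1/4$ on one of them.

By \eqref{e:orb}, $f$ expands the metric $d^{-1/2}|dx|$, which has finite total length, by the factor $\sqrt\pi$.
Also, $f$ is injective between consecutive preimages of $0$.
So some image of any given arc contains $0$, and a later image is the whole circle.
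Thus there is a fixed $j$ such that $f^j$, as a real function, maps each of our arcs onto $[-1,1]$.

If $|b_n|,\dots,|b_{n+j-1}|\le1$, then the noisy image of the arc still covers the circle, and the derivative is at most $(2\pi)^j$.
Hence $h_{n+j}\ge c$.
For the first $j$ steps, use $\inf h_{n+1}\ge\inf h_n/2\pi$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:sharp}(b)]
Outside an event of probability at most $\sigma$, we have $\sigma|b_n|\le\eta^2$ for all $n$.
For any sequence $y$, with $y_{-1}=0$, we have $A_ny_n=y_{n-1}-(L^Ty)_n$.
So \eqref{e:orb} gives
\[
d(x_{n+1})y_n^2\le\frac1\pi d(x_n)A_n^2y_n^2+\eta^2y_n^2\le\frac2\pi d(x_n)y_{n-1}^2+(L^Ty)_n^2+\eta^2y_n^2 .
\]
Sum over $n$ and use $2/\pi<1$.
This yields $LL^T+\eta^2I\ge c\,\mathrm{diag}\big(d(x_{n+1})+\eta^2\big)$.
Inversion reverses the order of positive matrices, so
\[
\sigma^2q\le C\sum_nX_n^2\,\min\big(1,\eta^2/d(x_{n+1})\big).
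\]
By Lemma~\ref{l:dens}(ii), each minimum has expectation at most $C\eta$.
On the exceptional event, use $\sigma^2q\le|X|^2$.
Now apply \eqref{e:reduce}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:sharp}(b)]
Without noise, the fold at $1/4$ sends all nearby points to the left of $0$.
We observe the paths which the noise pushes just to the right.

Choose $m$ with $\tau:=(2\pi)^m\sigma\in[1,2\pi)$.
Let $z_j\in[-1/2,1/2)$ represent $x_{k+1+j}$, and put
\[
\Psi=\psi(z_m)\prod_{j<m}\chi_0(z_j).
\]
Here $\psi\ge0$ is a nonzero smooth function supported in $(0,1/20)$, and $\chi_0$ is a smooth cutoff supported in $U$ which equals $1$ on $[-1/40,1/40]$.
Let $D$ be the event that $z_0,\dots,z_m\in U$.

We discard the event that one of $|b_k|,\dots,|b_{k+m}|$ exceeds $\sigma^{-1/2}$.
Its probability is $O(me^{-c/\sigma})$, which is negligible below.
On $D$ we then have $|z_j|<1/40$ for $j<m$.
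Hence $|\Psi|+|\nabla\Psi|\le C1_D$.

Let $\kappa$ be the Koenigs coordinate on $(-1,1)$.
It is smooth, with $\kappa(0)=0$, $\kappa'(0)=1$, $\kappa'>0$, and $\kappa(f(z))=2\pi\kappa(z)$ for $|z|<1/4$.
As long as $z_0,\dots,z_{j-1}\in U$, the mean value theorem gives
\begin{equation}\label{e:koenigs}
(2\pi)^{-j}\kappa(z_j)=\kappa(z_0)+\sigma\sum_{i=1}^j(2\pi)^{-i}\kappa'(\xi_i)\,b_{k+i},
\end{equation}
with $\xi_i$ between $f(z_{i-1})$ and $z_i$.
So $D$ forces
\begin{equation}\label{e:z0}
|z_0|\le C\sigma\Big(1+\sum_{i=1}^m(2\pi)^{-i}|b_{k+i}|\Big).
\end{equation}
The right side is independent of $z_0$.
By Lemma~\ref{l:dens}(ii), the denominator in \eqref{e:CS} is at most $C\sqrt\sigma$.

For the numerator, define $F_\sigma(t)=\E[b_k\Psi\mid x_k=1/4+\sqrt\sigma\,t]$ for $|t|\le0.05/\sqrt\sigma$.
The kernel formula gives
\[
\delta\,\E\Psi=\sigma^{-1/2}\int(h_kX_k)(1/4+\sqrt\sigma\,t)\,F_\sigma(t)\,dt .
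\]
Under this conditioning, $z_0/\sigma-b_k$ is at most $-ct^2$, and it tends to $-2\pi^2t^2$ as $\sigma\to0$.
By \eqref{e:z0}, $|F_\sigma(t)|\le Ce^{-ct^2}$.

Take any sequence $\sigma\to0$ along which $\tau$ converges.
For fixed $t$ and fixed noise, each $\xi_i$ in \eqref{e:koenigs} tends to $0$.
It follows that $\Psi\to g(-2\pi^2t^2+\zeta)$, where
\[
g(y)=\psi\big(\kappa^{-1}(\tau y)\big),\qquad\zeta=\sum_{i\ge0}(2\pi)^{-i}b_{k+i},
\]
and $g$ is extended by zero.
By Gaussian integration by parts,
\[
F_\sigma(t)\to\E\left[b_k\,g(-2\pi^2t^2+\zeta)\right]=\frac{\E\left[\zeta\,g(-2\pi^2t^2+\zeta)\right]}{\E\zeta^2}.
\]
This limit is positive, since $g\ge0$ is nonzero and supported in $(0,\infty)$.

By dominated convergence, $F_\sigma$ converges in $L^1(dt)$.
Lemma~\ref{l:dens}(i) and (iii) then give $\liminf\sqrt\sigma\,\delta\,\E\Psi>0$.
This holds along every such sequence, and $F_\sigma$ does not depend on $k$.
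Hence $\delta\,\E\Psi\ge c\sigma^{-1/2}$ for all small $\sigma$, and \eqref{e:CS} gives $\V\ge c\sigma^{-3/2}$.
\end{proof}

\begin{remark}
This example also shows that Theorem~\ref{t:main} cannot extend beyond the scale $\sqrt\sigma$.
For $k=0$, using only $v_0$ in \eqref{e:q} gives $Q_\ell\le C\,\E(\sigma^2+\ell^2A_0^2)^{-1}\le C/(\sigma\ell)$.
For $\sqrt\sigma\ll\ell\le1$, this is far below the bound $\V_\ell\ge c\sigma^{-3/2}$, which every formula obeys.
\end{remark}

\subsection{Random layers in any dimension}

Let $f$ be smooth with a $\Z^M$-periodic Jacobian, and let
\[
f_n(x)=f(x)+W_nx+c_n .
\]
The layers are drawn independently once, and then held fixed.
The shifts $c_n$ are uniform on $[0,1]^M$.
The matrices $W_n$ are independent of the shifts, and have a common bounded density with bounded support.
Let $x_0$ be uniform modulo $\Z^M$.

When we also average over the layers, $x_{n+1}$ modulo $\Z^M$ is uniform and independent of $(x_j,W_j)_{j\le n}$.
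So the $A_n$ are i.i.d., with a bounded density and bounded support.

\begin{proposition}[polynomial gain for typical layers]\label{p:layers}
If no Lyapunov exponent of the $A_n$ is zero, then there is $\beta>0$ such that, for constant vectors $X_n$, the cost of the triad averaged over the layers is at most $C\sigma^{-2+\beta}\sum_n|X_n|^2$.
\end{proposition}

\begin{remark}
Multiplying $f$ and $W_n$ by a common gain shifts all exponents equally, so the hypothesis fails for at most $M$ positive gains.
Here the constants also depend on the law of the layers.
The proof uses the usual small-moment argument for random matrix products \cite{BQ}.
\end{remark}

\begin{proof}
By \eqref{e:young}, it suffices to bound one positive moment of $\Lambda_k$, after enlarging $K$.
Extend $A_n$ to a two-sided i.i.d.\ sequence, with Oseledets spaces $E^u_n$ and $E^s_n$.
The law of $A_0$ is at most a constant times that of a Gaussian matrix.
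So $\|A_0^{-1}\|$ has all moments of order less than $1$.
For the same reason, for every fixed subspace $E$, the laws of $A_0E$ and $A_0^{-1}E$ are at most a constant times the uniform law on the Grassmannian.

For $\dim E=\dim E^u>0$, put $\xi_j(E)=\log\|(A_{j-1}\cdots A_0|_E)^{-1}\|$.
For a uniformly distributed $E$, Oseledets' theorem shows that $\xi_j/j$ converges in $L^1$ to a negative constant.
Using the domination after the first step, we get $\sup_E\E\xi_j(E)<0$ for some $j$.
Then $\sup_E\E e^{s\xi_j(E)}<1$ for small $s>0$, by Taylor's formula and the moments of $\|A_0^{\pm1}\|$.

The space $E^u_0$ depends only on the past.
So subadditivity and independence give $\E e^{s\xi_j(E^u_0)}\le Ce^{-cj}$ for all $j$.
The same argument for the inverse matrices gives $\E\|A_{j-1}\cdots A_0|_{E^s_0}\|^s\le Ce^{-cj}$.

The spaces $E^u_n$ and $E^s_n$ are independent, and the first has a bounded density.
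So the probability that their angle is below $t$ is at most $Ct$.
Hence $\|P^s\|$ and $\|P^u\|$ have all moments of order less than $1$.

Finally, split $e$ at step $k+1$, and carry $P^se$ forward and $-P^ue$ backward.
The resulting sequence solves the equation defining $\Lambda_k$.
By Cauchy--Schwarz, its term at distance $j$ from $k$, maximized over $e$, has $(s/2)$-th moment at most $Ce^{-cj/2}$.
For large $K$ we conclude that $\E\Lambda_k^{s/2}\le C\sum_je^{sj/2K-cj/2}\le C$.
\end{proof}

\section*{Data availability statement}
This work is theoretical; it uses no code or data.

\end{document}
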